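\documentclass[pre,preprint]{revtex4}

\usepackage{amsmath,amssymb}
\def\ord{{\cal O}}
\def\BS{Bak-Sneppen }

\begin{document}

\title{Parallel dynamics of the Bak-Sneppen model from a shared pool of avalanches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Machta and Li argued, from scaling assumptions and simulations, that a history of the \BS model can be generated in a parallel time that is polylogarithmic in its length. A short proof of this statement is given. For a periodic lattice of any fixed dimension with independent uniform initial values, a history of $T$ steps is sampled exactly in average time $\ord(\log^2 T)$, whatever the size of the lattice. The machine is a concurrent-write parallel random access machine with unit-cost operations on random real numbers, and the number of processors is polynomial in $T$ and the lattice size. The new dynamics pastes together avalanches taken at random from a common pool, and starts again if a member of the pool is used twice. It is fast because a known initial segment of all the avalanches can be doubled in length by solving a graph reachability problem. No property of the critical state is needed.
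\end{abstract}

\maketitle

\section{Introduction}

In the \BS model~\cite{BaSn} every lattice site carries a random number, and at each step the smallest number and its neighbors are drawn afresh. Where a step takes place depends on the outcome of the steps before it, so one might expect a history of $T$ steps to require about $T$ rounds of computation, however many processors are available. Machta and Li~\cite{MaLi} found that far fewer rounds suffice. Their main result is that polynomially many processors can generate such a history in average time $\log^{\ord(1)}T$, independent of the system size, and they estimated the exponent to be near two.

Their algorithm builds avalanches at a sequence of thresholds that approaches the critical value geometrically. Its running time is governed by the largest number of avalanches at one threshold that go into an avalanche at the next. The analysis takes for granted a scaling law for the mean duration of avalanches and a rapidly decaying tail for this number. It is supported by simulations in one dimension and, as its authors point out, it would fail if the tail were a power law. We are not aware of a later proof of the result.

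Here we prove the result, with exponent two, by changing the algorithm so that no estimate on avalanches is required. The setting is that of Ref.~\onlinecite{MaLi}: periodic boundary conditions, a random initial state, and a parallel random access machine (PRAM) that handles real numbers at unit cost.

\medskip
\noindent\textbf{Theorem.} \emph{Fix $d\geq1$. Consider the \BS model on a periodic lattice of $N=L^d$ sites, started from independent uniform values. For every $T\geq2$, the PRAM of Sec.~\ref{sec:comp} can generate the values at all sites and all times $0,\ldots,T$, with exactly their joint distribution, in average time $\ord(\log^2T)$. The implied constant does not depend on $L$. The number of processors and the memory are bounded by a polynomial in $N$ and $T$.}
\medskip

The proof rests on two observations. First, a history of $T$ steps starts only $T$ avalanches. If these are picked at random from a pool of $T^2$, then more often than not none is picked twice, and the sharing does no harm. Second, when two avalanches are pasted together and only the first $2n+1$ steps of the result are wanted, one of the two is needed only through its first $n$ steps. Passing from $n$ to $2n+1$ therefore leaves one unknown in each pasting operation, and such a system is easy to solve in parallel.

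The ingredients have several precedents. Pasting avalanches, keeping only lower bounds on the site values, and filling in the values at the end all appear in Ref.~\onlinecite{MaLi}. The lower bounds are related to run time statistics~\cite{FeCaGaPi} and are the locking thresholds of Ref.~\onlinecite{MeZn04}. Maslov~\cite{Maslov} described how avalanches merge when the threshold is raised continuously, and Meester and Znamenski~\cite{MeZn03} built a self-similar representation of avalanches from Poisson processes; see Ref.~\onlinecite{Henard} for a recent use in all dimensions. Our construction is their representation with its unlimited supply of independent avalanches replaced by a finite pool. Resampling from a pool is the idea behind population dynamics~\cite{MePa}, and a closely related caching device was combined with doubling by Anari, Hu, Saberi and Schild~\cite{AnHuSaSc} to sample arborescences in parallel. The second observation adapts the principle that computations with small derivation trees can be parallelized~\cite{Ruzzo,UlVG,MiRaKa}. What is added here is the recognition that the pooled \BS process has this structure and that rejecting repetitions makes it exact. None of the results of these papers is assumed below.

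\subsection*{Summary}
Section~\ref{sec:comp} specifies the machine and lists three elementary routines. Section~\ref{sec:model} defines the model and reduces the problem to sampling the sequence of minima. Section~\ref{sec:par} introduces the pool, shows that it produces this sequence with the right distribution, and evaluates it in parallel. Section~\ref{sec:conc} comments on the scope of the result.

\section{Computational complexity}
\label{sec:comp}

We use a concurrent read, concurrent write PRAM, in which synchronous processors share a memory and a write conflict is won by the processor of lowest index. In one step a processor can draw a uniform random number from $[0,1]$, or add, subtract, multiply or compare two real numbers. Addresses and all other discrete data are integers of $\ord(\log NT)$ bits, with the usual arithmetic. We need the following routines, each of which uses polynomially many processors~\cite{GiRy}.

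\begin{enumerate}
\item All partial sums of $r$ numbers, for any associative operation that takes constant time, are found in time $\ord(\log r)$ with binary trees. The least of $r$ numbers and its position are found in constant time by comparing all pairs. Applied to $r$ random numbers, this also makes a uniform choice among $r$ alternatives.
\item If no path in a directed graph is longer than $r$, the vertices reachable from a given set are found in time $\ord(\log r)$. Put ones on the diagonal of the Boolean adjacency matrix and square it $\lceil\log_2r\rceil$ times. With one processor for each triple of vertices, concurrent writing performs a squaring in constant time.
\item Arrays stored with their lengths can be truncated, concatenated in pairs, or shifted entry by entry in constant time.
\end{enumerate}

\section{\BS model}
\label{sec:model}

Let $\Lambda=(\mathbb{Z}/L\mathbb{Z})^d$ and let $B\subseteq\Lambda$ consist of the origin and its nearest neighbors. Site $y$ has the value $X_y(t)$ at time $t$. Step $t\geq1$ finds the site $s_t$ at which $X_y(t-1)$ takes its minimum $f_t$, and renews the values on $s_t+B$. We refer to the initial values and the renewal values as \emph{draws}. They are independent and uniform on $[0,1]$. The pairs $(s_t,f_t)$ form the \emph{extremal sequence}. Ties have probability zero and are ignored throughout.

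Only the order of the values affects the dynamics. We therefore apply the increasing map $\xi\mapsto-\ln(1-\xi)$ and regard the draws as exponential variables of mean one. This is a matter of notation, and the machine can stay on the original scale. There a sum becomes the associative operation $\xi+\eta-\xi\eta$, and an exponential variable of integer rate $r$ becomes the least of $r$ uniform numbers.

Fix a candidate $(s_1,f_1),\ldots,(s_t,f_t)$ for the first $t$ extremal pairs. The sites determine which draw sits where at each time up to $t$, and which $t$ draws are to be the minima. Say that a draw \emph{competes} in step $u$ if it is on the lattice at time $u-1$. Its \emph{floor} is the largest $f_u$ over the steps $u\leq t$ in which it competes, an empty maximum being zero. The candidate occurs if and only if the $t$ designated draws equal $f_1,\ldots,f_t$ and every draw is at least its floor. Each of these conditions involves a single draw, and the exponential distribution has no memory. Hence, \emph{given the first $t$ extremal pairs, the other draws exceed their floors by independent exponential variables of mean one.}

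This has two consequences. First, the floor of the draw at site $y$ at time $t$ is
\begin{equation}
\label{eq:floor}
c_y(t)=\max\{f_u:\ r<u\leq t\},
\end{equation}
where $r\leq t$ is the last step that renewed $y$, or $r=0$ if there is none. The next extremal pair is $(s,f)$ when the value at $s$ equals $f$ and all others are larger. Multiplying the resulting conditional densities, we find that the first $T$ extremal pairs have the density
\begin{equation}
\label{eq:rho}
\rho=\prod_{t=1}^{T}{\bf 1}\{f_t>c_{s_t}(t-1)\}\,
\exp\Big(-\sum_{y\in\Lambda}\big(f_t-c_y(t-1)\big)_+\Big),
\end{equation}
where $a_+=\max(a,0)$.

Second, a full history is easily sampled from these $T$ pairs. Generate independent mean-one exponential variables $E_{y,r}$ for $y\in\Lambda$ and $0\leq r\leq T$. For a given $y$ and $t$, let $r$ be as in Eq.~(\ref{eq:floor}) and let $r'$ be the first step in $(t,T]$ that renews $y$, or $r'=\infty$ if there is none. Set
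\begin{equation}
\label{eq:fill}
X_y(t)=
\begin{cases}
f_{r'} & \text{if $r'\leq T$ and $s_{r'}=y$,}\\
E_{y,r}+\max\{f_u:\ r<u\leq\min(r',T)\} & \text{otherwise.}
\end{cases}
\end{equation}
This can be done for all $(y,t)$ at once in time $\ord(\log T)$. It remains to sample from $\rho$.

\section{Parallel \BS dynamics}
\label{sec:par}

\subsection{The pool of avalanches}
\label{sec:pool}

Let $M=T^2$. A \emph{letter} is a triple $(x,a,j)$ made of a site $x\in\Lambda$, a \emph{level} $a>0$ and a \emph{label} $j\in\{1,\ldots,M\}$. A \emph{word} $A$ is a sequence of letters. We write $|A|$ for its length, and $z+A$ for the word obtained by adding $z$ to all its sites. The \emph{range} $R(A)$ is the union of $B$ and the sets $x+B$, where $x$ runs over the sites of the letters of $A$. One should think of $A$ as the list of minima in an avalanche that follows a renewal at the origin, and of $R(A)$ as the set of sites renewed.

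There are $M+1$ registers, holding words $A_0,\ldots,A_M$ that are initially empty. Register $0$ will collect the history and the others are the pool. Each register has its own list of \emph{instructions}, which are random letters. For each register and each site, the levels of the instructions form a Poisson process of rate one on $(0,\infty)$. The labels are uniform, and all these choices are independent.

The instructions from all the lists are executed in order of increasing level. An instruction $e=(x,a,j)$ on list $i$ replaces $A_i$ by $A_i*A_j$, where
\begin{equation}
\label{eq:paste}
A*A'=
\begin{cases}
A\;e\;(x+A') & \text{if $i=0$ or $x\in R(A)$,}\\
A & \text{otherwise.}
\end{cases}
\end{equation}
Juxtaposition means concatenation, and the dependence of $*$ on $e$ and $i$ is left implicit. In the first case we say that the instruction \emph{fires}, and then
\begin{equation}
\label{eq:range}
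R(A*A')=R(A)\cup\big(x+R(A')\big).
\end{equation}
Every instruction on list $0$ fires, so $A_0$ grows into an infinite word. We denote its letters by $(s_t,f_t,j_t)$, $t\geq1$, and we put $(s_0,f_0,j_0)=(0,\infty,0)$.

\subsection{Distribution of the output}
\label{sec:law}

In this subsection we prove that \emph{the labels $j_1,\ldots,j_T$ are distinct with probability at least $1/2$, and that, conditioned on this event, $(s_t,f_t)_{1\leq t\leq T}$ has the density $\rho$.}

The contents of a register can be written out from left to right by a recursive procedure. The call $\textsc{Write}(i,z,b)$ scans list $i$ upward from level $0$ to level $b$. It regards a site as \emph{covered} if the site lies in $z+B$, or in $y+B$ for the site $y$ of some letter written since the call began. If $i=0$ it regards every site as covered. Whenever it meets an instruction $(x,a,j)$ with $a<b$ and $z+x$ covered, it writes the letter $(z+x,a,j)$, runs $\textsc{Write}(j,z+x,a)$, and then resumes its scan. By Eq.~(\ref{eq:paste}) and induction on the number of instructions below level $b$, the call writes $z+A_i$, with $A_i$ taken just before level $b$. Thus $\textsc{Write}(0,0,\infty)$ writes the infinite word $A_0$. We refer to $\textsc{Write}(j_u,s_u,f_u)$, which begins right after letter $u$, as call $u$.

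Consider the search that follows letter $t-1$ and ends with letter $t$. It starts in call $t-1$ at level $0$. A call that reaches its upper limit returns to its caller, which resumes at that same level. The search therefore sweeps once through the levels from $0$ to $f_t$. For a level $a$ different from $f_1,\ldots,f_{t-1}$, put
\begin{equation}
\label{eq:u}
u=u(t,a)=\max\{u'<t:\ f_{u'}>a\}.
\end{equation}
If the search reaches level $a$, it does so in call $u$. Indeed, call $u$ did not end in an earlier search, since that search would have produced a letter after $u$ with level above $f_u>a$. It has not ended in the present search, since $a<f_u$. All later calls have limits below $a$ and have ended.

At that moment call $u$ regards as covered the union of $s_u+B,\ldots,s_{t-1}+B$, or all of $\Lambda$ if $u=0$. Define $c_y$ from the letters by Eq.~(\ref{eq:floor}). Then $y$ is covered exactly when its last renewal step $r\leq t-1$ satisfies $r\geq u$, which by Eq.~(\ref{eq:u}) says that $c_y(t-1)<a$. So the search inspects the region
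\begin{equation}
\label{eq:D}
D_t=\big\{(\text{list }j_u,\ \text{site }y-s_u,\ \text{level }a):\
y\in\Lambda,\ \ c_y(t-1)<a<f_t,\ \ u=u(t,a)\big\},
\end{equation}
whose total length in the level direction is $\sum_y(f_t-c_y(t-1))_+$. The levels $f_1,\ldots,f_T$ themselves may be left out of $D_t$, since almost surely no two instructions share a level.

Now prescribe $T$ letters $(s_t,f_t,j_t)$ with distinct labels. By induction on $t$, they are the first $T$ letters of $A_0$ if and only if, for each $t\leq T$,
\begin{enumerate}
\item[(a)] $f_t>c_{s_t}(t-1)$;
\item[(b)] list $j_u$ contains the instruction $(s_t-s_u,f_t,j_t)$, where $u=u(t,f_t)$;
\item[(c)] $D_t$ contains no instruction.
\end{enumerate}
The regions $D_t$ are disjoint. Because $j_0,\ldots,j_T$ are distinct, the list of a point of $D_t$ determines $u$, and $t$ is then the first index after $u$ for which $f_t$ exceeds the level of the point.

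For a Poisson process of intensity $\nu$, the probability of finding points in $d\omega_1,\ldots,d\omega_T$, and no other point in a region $D$ determined by them, is $e^{-\nu(D)}\prod_t\nu(d\omega_t)$. (This is the multivariate Mecke formula~\cite{LaPe}.) Here each instruction in (b) contributes $df_t/M$, while (a) and (c) supply the indicators and the exponentials in Eq.~(\ref{eq:rho}). The prescribed letters thus have density $M^{-T}\rho$. Summing over all sequences of distinct labels gives $\theta\rho$, where
\begin{equation}
\theta=\prod_{k=0}^{T-1}\Big(1-\frac{k}{M}\Big)\geq1-\frac{T(T-1)}{2M}\geq\frac12 .
\end{equation}
Since $\rho$ integrates to one, $\theta$ is the probability that the labels are distinct and $\rho$ is the conditional density, as claimed.

\subsection{Parallel algorithm for the pool}
\label{sec:eval}

Next we prove that, \emph{for any $K\geq2$ instructions given in order of execution, the first $T$ letters of every register can be computed in time $\ord(\log T\log K)$ with polynomially many processors.} No probability is involved.

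Number the instructions $v=1,\ldots,K$. Let $w_v$ be the word that instruction $v$ leaves in its register, and let $w_0$ be empty. If instruction $v$ is $e=(x,a,j)$ and lies on list $i$, then
\begin{equation}
w_v=w_p*w_q ,
\end{equation}
where $p$ and $q$ are the last instructions before $v$ on lists $i$ and $j$, respectively, or $0$ if there is none. These indices are found in time $\ord(\log K)$. Each register ends up holding $w_v$ for the last $v$ on its list, or $w_0$.

Write $[A]_n$ for the first $n$ letters of $A$, or for all of $A$ if it is shorter. Two properties follow from Eq.~(\ref{eq:paste}).
\begin{enumerate}
\item[(i)] $[A*A']_n$ is determined by $[A]_n$ and $[A']_n$. If $|A|\geq n$ it equals $[A]_n$, and otherwise all of $A$ is known, and with it whether the instruction fires.
\item[(ii)] If $|A|\geq n$, then $[A*A']_{2n+1}=[A*[A']_n]_{2n+1}$. Firing does not depend on $A'$, and $A\,e$ already fills at least $n+1$ places.
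\end{enumerate}

Suppose that all the $[w_v]_n$ are known, as they are for $n=0$. We will obtain all the $[w_v]_{2n+1}$ in time $\ord(\log K)$. Since $\lceil\log_2(T+1)\rceil$ such rounds reach $n\geq T$, this will prove the claim. Let $W_0$ be empty and define
\begin{equation}
\label{eq:W}
W_v=
\begin{cases}
w_p*W_q & \text{if $|w_p|<n$,}\\
W_p*[w_q]_n & \text{if $|w_p|\geq n$.}
\end{cases}
\end{equation}
By (i), (ii) and induction on $v$, we have $[W_v]_{2n+1}=[w_v]_{2n+1}$, so it is enough to compute the $W_v$. We can tell from $[w_p]_n$ which case of Eq.~(\ref{eq:W}) applies, and in either case \emph{one of the two operands is already known}.

We first decide which instructions fire in Eq.~(\ref{eq:W}). Form a directed graph on the pairs $(v,y)$ with $0\leq v\leq K$ and $y\in\Lambda$. Mark the vertices $(0,y)$, $y\in B$, as sources, and treat each $v\geq1$ as follows.
\begin{itemize}
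\item If $|w_p|<n$, mark $(v,y)$ as a source for every $y\in R(w_p)$. Here we know whether the instruction fires. If it does, add the edges $(q,y)\to(v,x+y)$ for all $y$.
\item If $|w_p|\geq n$, add the edges $(p,y)\to(v,y)$ for all $y$. For every $y\in R([w_q]_n)$ add the edge $(p,x)\to(v,x+y)$ or, if $i=0$, mark $(v,x+y)$ as a source.
\end{itemize}
The graph is built in constant time by concurrent writing. By Eq.~(\ref{eq:range}) and induction on $v$, the vertex $(v,y)$ is reachable from a source if and only if $y\in R(W_v)$. Every edge increases $v$, so routine 2 finds all the ranges in time $\ord(\log K)$, whatever the value of $N$. The ranges tell us which instructions fire.

With this information, each instance of Eq.~(\ref{eq:W}) takes the form
\begin{equation}
\label{eq:lin}
W_v=\alpha_v\,(z_v+W_h)\,\beta_v ,
\end{equation}
where the index $h=h(v)<v$, the shift $z_v$ and the words $\alpha_v$ and $\beta_v$ are known, and $|\alpha_v|+|\beta_v|\leq n+1$. (If the first case applies and the instruction does not fire, take $h=0$. For $v=0$ take $h=0$, $z_0=0$ and empty words.) Substituting the equation for $W_h$ into that for $W_v$ gives
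\begin{equation}
W_v=\alpha_v\,(z_v+\alpha_h)\;\big(z_v+z_h+W_{h(h(v))}\big)\;(z_v+\beta_h)\,\beta_v ,
\end{equation}
which again has the form of Eq.~(\ref{eq:lin}). Routine 3 makes this substitution for all $v$ at once in constant time. Each repetition doubles the number of original links $v\to h(v)$ that have been followed. After $\lceil\log_2K\rceil$ repetitions every equation refers to the empty word $W_0$, and all the $W_v$ are explicit. No word in this calculation has more than $K(n+1)\leq KT$ letters. This completes the round.

\subsection{Generating a history}
\label{sec:full}

We can now prove the theorem. Taken in order of level, the instructions have independent uniform lists, sites and labels, and their levels are the partial sums of independent exponential variables of rate $(M+1)N$. The algorithm is as follows.
\begin{enumerate}
\item Generate the first $K=4T(M+1)$ instructions with routine 1. Compute the first $T$ letters of every register as in Sec.~\ref{sec:eval}.
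\item While register $0$ has fewer than $T$ letters, generate and execute the next instruction. By property (i), only the first $T$ letters of each register need be kept.
\item If two of $j_1,\ldots,j_T$ coincide, start again with new random numbers. Otherwise fill in the history from $(s_t,f_t)_{1\leq t\leq T}$ by Eq.~(\ref{eq:fill}).
\end{enumerate}
By Secs.~\ref{sec:law} and \ref{sec:model}, the output has exactly the distribution of a \BS history.

Since $K=\ord(T^3)$, step 1 takes time $\ord(\log^2T)$. Step 2 is needed only if the number $Z$ of the first $K$ instructions that lie on list $0$ is less than $T$. As $Z$ is binomial with mean $4T$, the probability of this is at most
\begin{equation}
e^{T}\langle e^{-Z}\rangle\leq e^{T-4T(1-1/e)}\leq e^{-T}.
\end{equation}
In that event at most $T$ further instructions on list $0$ are required. On average they arrive within $T(M+1)$ instructions, each of which is handled in constant time. Step 2 therefore adds $\ord(T^3e^{-T})=\ord(1)$ to the average time of an attempt. The attempts are independent and each succeeds with probability at least $1/2$, so their average total time is at most twice that of one attempt. The comparison of labels takes constant time and the final filling in takes $\ord(\log T)$.

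The average running time is thus $\ord(\log^2T)$, with no dependence on $N$. The largest demand on processors and memory comes from squaring a matrix with $(K+1)N$ rows, and is $\ord(N^3T^9)$. This proves the theorem.

\section{Conclusions}
\label{sec:conc}

On a periodic lattice with independent uniform initial values, a \BS history of length $T$ can be sampled exactly in average time $\ord(\log^2T)$ by a PRAM with polynomially many processors and unit-cost real arithmetic. The real arithmetic conceals no work. The main computation, in Sec.~\ref{sec:eval}, only copies the levels, and elsewhere real numbers are only drawn, compared and combined by the addition rule of Sec.~\ref{sec:model}.

The proof uses the independence of the draws and the translation symmetry of the lattice. It does not use the existence of a critical threshold, so the transient and the stationary regime need no separate treatment. The reason is that the rounds of the algorithm are indexed by the number of steps known, and not by the threshold. An avalanche made of very many subavalanches is then just a long path in a graph, and causes no delay. We have made no attempt to economize on processors, and we have not determined the running time of the particular algorithm of Ref.~\onlinecite{MaLi}.

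There is no conflict with the P-completeness results in that paper. They concern the history that standard or conditional dynamics produces from a prescribed list of numbers, whereas the pool turns random numbers into histories by a different map with the same distribution. In a general Boolean circuit both inputs of a gate may be as hard to find as its output. In the pasting operation one input is needed to only half the length of the output, and this is the source of the speed-up.

\end{document}
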